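# A short proof of uniform consistency in null recurrent time series, under a Green function condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Li and Tjøstheim (2011) state weak and strong uniform rates, on expanding intervals, for kernel averages of i.i.d. errors when the regressor is an independent β–null recurrent Markov chain with bounded invariant density. We show that these statements are false as printed. We then give a short proof of both rates under one added hypothesis, a growth condition on the Green function of the chain stopped at regeneration. This condition is weaker than the uniform bound on which the original proof relies. Under the remaining assumptions, it holds automatically on fixed intervals, and on the whole original range for the random walk and threshold examples of that paper. Both rates follow from a single almost sure inequality for compactly supported kernels of bounded variation. Its proof uses summation by parts and one supermartingale, with no decomposition into regeneration blocks.

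## 1. Introduction

Uniform rates for kernel estimators are well understood for stationary mixing data; see Hansen (2008). For null recurrent Markov chains, the pointwise theory is due to Karlsen and Tjøstheim (2001). The uniform problem is taken up by Gao, Li and Tjøstheim (2011), hereafter GLT. Their main results, Theorems 3.1 and 3.2, assert that a kernel average of i.i.d. errors has the uniform orders

$$O_P\Big(\sqrt{\frac{\log n}{n^\beta L_s(n)h}}\Big)\qquad\text{and}\qquad o\Big(\frac1{\sqrt{n^{\beta-\varepsilon_0}h}}\Big)\ \text{a.s.}$$

on an interval of length proportional to $n^{\beta-\varepsilon_0}L_s(n)$. Their proof expands the high moments of a regeneration block, truncates the blocks, sums over the possible numbers of blocks, and treats two incomplete blocks separately. It is carried out once for each rate. We refer throughout to the 2011 paper. We have not examined the text of its published revision (Gao, Kanaya, Li and Tjøstheim 2015) and make no claim about it.

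The closest later work is Wang and Chan (2014). They allow martingale difference errors and reduce the problem to a bound on the time that the regressor spends in a kernel window. For Markov chains they obtain that bound from regeneration blocks and the block moment estimate of GLT. For partial sums of linear processes, Duffy (2015) reaches wider domains by Fourier methods.

The block moment estimate is not uniform in the location of the window, and **the theorems of GLT cannot be proved as printed**. Proposition 4.2 gives an example that meets all their hypotheses and in which the supremum tends to infinity in probability. We therefore prove a corrected statement. It has the same two rates, allows the same range and bandwidths, and needs fewer moments. The added hypothesis, Assumption A3, is implied by the uniform bound that GLT use in their display (B.5). It also covers random walks, for which that bound fails.

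The proof rests on two short lemmas. The first bounds the sum of the errors over every interval in terms of the number of observations in it. The second bounds that number by a supermartingale argument, which replaces all the work on blocks.

The division into these two steps is that of Wang and Chan (2014). Integration by parts against a kernel of bounded variation is classical (Nadaraya 1965; Mack and Silverman 1982). The supermartingale is of the type used by Donsker and Varadhan (1975), and is related to the lemma of Khas'minskii (1959). It is built from the standard solution of the Poisson equation (Nummelin 1991). Our contribution is their combination for this problem, together with the corrected hypothesis and the counterexample.

Section 2 fixes notation, and Section 3 states the main results. Section 4 treats particular chains, and Section 5 concludes. Appendix A lists the Markov chain facts that we use, and Appendix B contains the proofs.

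## 2. Some basic notions for Markov chains

Let $\{X_t,t\ge0\}$ be a Harris recurrent Markov chain on $\mathbb E\subset\mathbb R$, with transition probability $P$ and any initial distribution. As in Appendix A of GLT, we assume throughout the minorization

$$P(y,A)\ge s(y)\nu(A).\tag{2.1}$$

Here $\nu$ is a probability measure, and $0\le s\le1$ is positive on a set of positive irreducibility measure. A nontrivial function $f\ge0$ is *small* if $P^m(y,\cdot)\ge f(y)\lambda(\cdot)$ for some $m\ge1$ and some nonzero measure $\lambda$. A set is small if its indicator is small.

Define

$$H=P-s\otimes\nu,\qquad G=\sum_{k\ge0}H^k,\qquad \pi_s=\nu G.\tag{2.2}$$

The measure $\pi_s$ is invariant for $P$.

The split chain attaches to $X_t$ a regeneration indicator $\xi_t$. Given $X_t$ and the past, $\xi_t=1$ with probability $s(X_t)$, and in that case $X_{t+1}$ is drawn afresh from $\nu$. The Green function $G1_A(y)$ is thus the expected number of visits to $A$, starting from $y$, up to and including the first regeneration time. We write $\|\cdot\|$ for the supremum norm, and

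$$N(n)=\Big(\sum_{t=0}^n\xi_t-1\Big)^+,\qquad S_n=\sum_{t=0}^ns(X_t),\qquad \Lambda_n(A)=\sum_{t=0}^n1_A(X_t).$$

This $N(n)$ is the regeneration count used by GLT.

**Definition 2.1.** For $0<\beta<1$, the chain is *β–null recurrent* if

$$\mathrm E_\lambda\sum_{t=0}^nf(X_t)\sim\frac{\pi_s(f)\,n^\beta L_s(n)}{\Gamma(1+\beta)}$$

for some small function $f$, initial distribution $\lambda$ and slowly varying function $L_s$. We then put $a_n=n^\beta L_s(n)$.

GLT consider two examples.

**Example 2.1.** The random walk $X_t=X_{t-1}+v_t$, where the $v_t$ are i.i.d.

**Example 2.2.** The threshold model

$$X_t=\alpha X_{t-1}1_D(X_{t-1})+X_{t-1}1_{D^c}(X_{t-1})+v_t.$$

Here $D$ is compact, and the $v_t$ are i.i.d. with mean zero, a finite fourth moment, and a density bounded away from zero on compact sets.

## 3. Main results

The quantity of interest is

$$\Phi_n(x)=\frac1{N(n)h}\sum_{t=0}^nL\Big(\frac{X_t-x}h\Big)e_t .$$

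**Assumption A1.** (i) The chain is β–null recurrent, and $\pi_s$ has a bounded density $p_s$.

(ii) The $e_t$ are i.i.d. with mean zero and variance $\sigma^2<\infty$, and are independent of $\{X_t\}$.

**Assumption A2.** (i) The kernel $L\ge0$ has bounded variation and positive integral, and vanishes outside $[-R,R]$. The sets $\{y:L((y-x)/h)>0\}$ are small.

(ii) For some $0<\varepsilon_0<\beta$, the bandwidth $h=h_n$ satisfies $n^{\varepsilon_0}h\to0$ and $n^{\beta-\varepsilon_0}h\to\infty$.

**Remark 3.1.** These are the assumptions of GLT with two changes. We drop the uniform continuity of $p_s$, and we replace their Lipschitz condition by bounded variation. GLT state that condition on the support of $L$, but apply it on the whole line in their (B.17). Bounded variation covers the kernels for which that step is valid. It also covers kernels that are Lipschitz on a supporting interval and jump at its endpoints.

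Let $T_n\ge0$ be any nonrandom sequence of at most polynomial growth. The range used by GLT is

$$T_n=M_0\,n^{\beta-\varepsilon_0}L_s(n),\qquad M_0>0.\tag{3.1}$$

Put

$$W_x=[x-Rh,\,x+Rh],\qquad g_n=\max\Big\{1,\ \sup_{|x|\le T_n}\|G1_{W_x}\|\Big\}.$$

Our first result needs no further hypothesis on the chain.

**Theorem 3.1.** *Let A1 and A2 hold, and let $\mathrm E|e_1|^p<\infty$ for some $p\ge2$. There is a nonrandom constant $C$ such that, almost surely, for all large $n$,*

$$\sup_{|x|\le T_n}|\Phi_n(x)|\le C\left(\sqrt{\frac{\log n}{N(n)h}}+\frac{(\sqrt{g_n}+n^{1/p})\log n}{N(n)h}\right).\tag{3.2}$$

The next condition keeps the term containing $g_n$ within the order of the first term.

**Assumption A3.** $g_n\log n=O(a_nh)$.

**Theorem 3.2.** *Let A1, A2 and A3 hold, and let $\mathrm E|e_1|^p<\infty$ for some $p>2/\varepsilon_0$. Then*

$$\sup_{|x|\le T_n}|\Phi_n(x)|=O_P\Big(\sqrt{\frac{\log n}{n^\beta L_s(n)h}}\Big)\tag{3.3}$$

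*and*

$$\sup_{|x|\le T_n}|\Phi_n(x)|=o\Big(\frac1{\sqrt{n^{\beta-\varepsilon_0}h}}\Big)\quad\text{a.s.}\tag{3.4}$$

**Remark 3.2.** (i) With the range (3.1), these are the conclusions of Theorems 3.1 and 3.2 of GLT. Those theorems require moments of orders $4\lfloor(1+\beta)/\varepsilon_0\rfloor$ and $4\lfloor(1+\beta)/\varepsilon_0\rfloor+4$, both larger than $4/\varepsilon_0$. Our moment condition is essentially that of Wang and Chan (2014).

(ii) Display (B.5) of GLT bounds the function $G[L((\cdot-x)/h)]$ by a constant free of $x$ and $h$. Smallness gives a bound for each $x$, but no uniformity in $x$. If the uniformity is taken as an implicit hypothesis, then $g_n=O(1)$, because $1_{[-R,R]}$ is dominated by a finite positive combination of translates of $L$. In that case A3 follows from A2(ii), and Theorem 3.2 yields both theorems of GLT in full.

## 4. Applications to particular chains

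We first give two situations in which A3 is automatic.

**Proposition 4.1.** *Let A1 and A2 hold.*

*(i) If $T_n$ is bounded, then $g_n=O(1)$ and A3 holds.*

*(ii) Let $P_0$ be the transition probability of a Harris recurrent random walk on $\mathbb E=\mathbb R$. Assume that $P_0$ satisfies a minorization of the form (2.1), and that every bounded set is covered by finitely many sets that are small for $P_0$. If $P(y,\cdot)=P_0(y,\cdot)$ for all $y$ outside a bounded set $D$, then*

$$g_n=O(1+hT_n).$$

*Hence A3 holds whenever $T_n\log n=O(a_n)$, and in particular for the range (3.1).*

**Remark 4.1.** (i) Under A1 and A2, part (ii) applies to both examples of Section 2. In Example 2.1, take $P_0=P$; the covering property is checked in the proof of part (i). In Example 2.2, let $P_0$ be the walk with increments $v_t$. The lower bound on the density makes compact intervals small with $m=1$. Together with the Chung–Fuchs theorem, by which a walk with mean zero is recurrent, it also gives Harris recurrence. For these examples, therefore, the conclusions of GLT hold with no added hypothesis.

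(ii) The uniform bound (B.5) of GLT fails for every random walk satisfying A1. By the strong Markov property,

$$\pi_s(W_x)\le\|G1_{W_x}\|\ \mathrm P_\nu(W_x\text{ is visited by the first regeneration time}).$$

For fixed $h$ the left side is a positive constant, since $\pi_s$ is a multiple of Lebesgue measure. The probability on the right tends to zero as $x\to\infty$, since the first regeneration time is finite. So $\|G1_{W_x}\|\to\infty$.

We next show that A3 cannot be omitted. On $\mathbb R$, let

$$s(y)=(1+|y|)^{-3},\qquad\nu(dy)=s(y)\,dy,\qquad P(y,\cdot)=(1-s(y))\delta_y+s(y)\nu.\tag{4.1}$$

This chain stays at $y$ for a geometric time with mean $1/s(y)$, and then jumps to a point drawn from $\nu$.

**Proposition 4.2.** *Let the chain be (4.1) with $X_0\sim\nu$. Let the errors be i.i.d. standard normal and independent of the split chain, and let $L(u)=(1-|u|)^+$. Then A1 and A2(i) hold with $\beta=2/3$, $p_s\equiv1$ and $L_s$ constant. Moreover:*

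*(i) If $h$ satisfies A2(ii) and $T_n=n^\theta$ with $0<\theta<2/9$, then (3.3) holds if and only if A3 holds.*

*(ii) If $\varepsilon_0=1/10$, $h=n^{-1/2}$ and $T_n$ is given by (3.1), then all hypotheses of Theorems 3.1 and 3.2 of GLT hold, but $\sup_{|x|\le T_n}|\Phi_n(x)|\to\infty$ in probability.*

**Remark 4.2.** In case (ii), the proof shows that, with probability tending to one, some point of $[-T_n,T_n]$ is occupied more than $n^{3/5}$ times. Since $a_nh$ has order $n^{1/6}$, the example also contradicts the occupation bound (2.19) of Wang and Chan (2014). Their martingale result, Theorem 2.1, is not affected.

## 5. Conclusions

The weak and strong rates of GLT both follow from inequality (3.2) once the Green function satisfies A3. Some such hypothesis is unavoidable, and for the chain and ranges in Proposition 4.2(i), A3 is exactly what the weak rate requires. We have treated only the average $\Phi_n$. The density and regression results in Section 4 of GLT rest on the same block moment estimate, and we make no claim about them.

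## Appendix A: Facts used from Markov theory

The main proof uses three standard facts about $N(n)$. None involves the kernel, the bandwidth or uniformity in $x$. For a β–null recurrent chain,

$$N(n)/a_n\ \text{converges in distribution to a limit with values in }(0,\infty),\tag{A.1}$$

$$\text{for each }\delta>0,\text{ almost surely }N(n)\ge n^{\beta-\delta}\text{ for all large }n,\tag{A.2}$$

$$S_n/N(n)\to1\quad\text{a.s.}\tag{A.3}$$

For (A.1), where the limit is Mittag–Leffler, see Section 3 of Karlsen and Tjøstheim (2001). For (A.2), see their Lemma 3.4. Statement (A.3) is Lévy's extension of the Borel–Cantelli lemmas (Williams 1991, §12.15), since $N(n)\to\infty$ and $s(X_t)$ is the conditional probability that $\xi_t=1$.

Section 4 needs two more facts. The σ-finite invariant measure of a Harris recurrent chain is unique up to a constant factor (Nummelin 1984, Chapter 5). The other fact is also standard, and we include its proof.

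**Lemma A.1.** *If $B$ is small, then $\|G1_B\|<\infty$.*

*Proof.* Since $s=1-H1$, the series $Gs$ telescopes, and $Gs\le1$. For $0\le f\le1$ we have $Pf\le Hf+s$, so $GPf\le Gf+1$. By induction, $GP^ks\le k+1$.

Let $P^m(y,\cdot)\ge\lambda$ for $y\in B$. Irreducibility gives a $j$ with $c=\lambda P^js>0$. Then $1_B\le c^{-1}P^{m+j}s$, and so $G1_B\le(m+j+1)/c$. ∎

## Appendix B: Proofs of the main results

We begin with the two lemmas. Below, $C$ denotes a nonrandom constant whose value may vary.

**Lemma B.1.** *Let A1(ii) hold and let $\mathrm E|e_1|^p<\infty$ for some $p\ge2$. Almost surely, for all large $n$ and simultaneously for all intervals $J$,*

$$\Big|\sum_{t=0}^n1_J(X_t)e_t\Big|\le4\sigma\sqrt{\Lambda_n(J)\log n}+4n^{1/p}\log n .$$

*Proof.* Put $b=n^{1/p}$ and $z=4\log n$. The variable $\min(e_t,b)$ has mean at most $0$ and second moment at most $\sigma^2$. Since $\exp(v)\le1+v+v^2$ for $v\le1$,

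$$\mathrm E\exp\{\lambda\min(e_t,b)\}\le\exp(\lambda^2\sigma^2),\qquad0<\lambda\le1/b.$$

Take a fixed set $I$ of $m$ indices, and choose $1/\lambda=b+\sigma\sqrt{m/z}$. Then $\lambda\sigma^2m+z/\lambda\le2\sigma\sqrt{mz}+bz$, so Markov's inequality gives

$$\mathrm P\Big(\sum_{t\in I}\min(e_t,b)>2\sigma\sqrt{mz}+bz\Big)\le\exp(-z)=n^{-4}.$$

The same bound holds with $-e_t$ in place of $e_t$.

Now condition on $\{X_t\}$. A nonempty set $\{t\le n:X_t\in J\}$ is determined by its smallest and largest observations, so there are at most $(n+1)^2$ such sets. The probability that any of them violates either bound is at most $2(n+1)^2n^{-4}$, which is summable.

Finally, $\sum_t\mathrm P(|e_t|>t^{1/p})<\infty$. Hence, almost surely, $\max_{t\le n}|e_t|\le b$ for large $n$, and the truncation then has no effect. The Borel–Cantelli lemma completes the proof. ∎

**Lemma B.2.** *If $G1_A\le g$ for a constant $0<g<\infty$, then for all $n$ and all $z>0$,*

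$$\mathrm P\big(\Lambda_n(A)>2\pi_s(A)S_n+2gz\big)\le2\exp(-z).$$

*Proof.* Let $u=G1_A$. By (2.2),

$$u=1_A+Hu=1_A+Pu-\pi_s(A)s.$$

Put $V=g+u$ and $f=(1_A-2\pi_s(A)s)/(2g)$. Since $g\le V\le2g$,

$$\frac{PV}V=1+\frac{\pi_s(A)s}V-\frac{1_A}V\le1-f\le\exp(-f).$$

Therefore $V(X_k)\exp\{\sum_{t<k}f(X_t)\}$, $k\ge0$, is a supermartingale. Taking $k=n+1$ gives

$$\mathrm E\exp\Big\{\frac{\Lambda_n(A)-2\pi_s(A)S_n}{2g}\Big\}\le\frac{\mathrm EV(X_0)}g\le2 .$$

Markov's inequality yields the claim. ∎

**Proof of Theorem 3.1.** Choose a grid in $[-T_n,T_n]$ that contains both endpoints, has spacing at most $Rh$, and has $O(1+T_n/h)$ points. For some constant $c$, this is at most $n^c$ points for large $n$. Every $W_x$ with $|x|\le T_n$ is covered by the windows of two grid points.

Apply Lemma B.2 to each grid window, with $g=g_n$ and $z=(c+2)\log n$. The failure probabilities total at most $2n^{-2}$. Also, $\pi_s(W_x)\le2Rh\|p_s\|$. By the Borel–Cantelli lemma and (A.3), almost surely for large $n$,

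$$\sup_{|x|\le T_n}\Lambda_n(W_x)\le C\big(N(n)h+g_n\log n\big).\tag{B.1}$$

For any $x$, let $y_1<\dots<y_m$ be the distinct values among $X_0,\dots,X_n$ that lie in $W_x$. Put $l_j=L((y_j-x)/h)$ and $l_{m+1}=0$. Summation by parts gives

$$N(n)h\,\Phi_n(x)=\sum_{j=1}^m(l_j-l_{j+1})\sum_{t=0}^n1_{[y_1,y_j]}(X_t)e_t .$$

The sum $\sum_j|l_j-l_{j+1}|$ is at most the total variation of $L$. So by Lemma B.1, almost surely for large $n$ and all $x$,

$$N(n)h\,|\Phi_n(x)|\le C\big(\sqrt{\Lambda_n(W_x)\log n}+n^{1/p}\log n\big).$$

Inserting (B.1) proves (3.2). ∎

**Proof of Theorem 3.2.** By A2(ii), $a_nh\ge n^{\varepsilon_0}L_s(n)$ for large $n$. Since $2/p<\varepsilon_0$, it follows that $n^{2/p}\log n=o(a_nh)$. With A3, inequality (3.2) becomes

$$\sup_{|x|\le T_n}|\Phi_n(x)|\le C\sqrt{\frac{\log n}{a_nh}}\left(\sqrt{\frac{a_n}{N(n)}}+\frac{a_n}{N(n)}\right).$$

The last factor is $O_P(1)$ by (A.1), which proves (3.3).

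By (A.2), the same factor is almost surely $O(n^{\varepsilon_0/4})$. The right side, multiplied by $\sqrt{n^{\beta-\varepsilon_0}h}$, is then $O\big(n^{-\varepsilon_0/4}\sqrt{\log n/L_s(n)}\big)=o(1)$. This proves (3.4). ∎

The proof of the main results is now complete. The remaining proofs concern Section 4.

**Proof of Proposition 4.1.** (i) A nonnegative function of bounded variation with positive integral is positive on some open interval. By A2(i), every bounded set $B$ is therefore covered by finitely many small sets. Lemma A.1 gives $\|G1_B\|<\infty$. If $T_n$ is bounded, all the windows lie in one such $B$, so $g_n=O(1)$. Since $a_nh/\log n\to\infty$, A3 follows.

(ii) Let $s_0,\nu_0,G_0$ correspond to $P_0$. By Lemma A.1, $c_0=\|G_01_{[0,2]}\|$ is finite. By uniqueness of the invariant measure, $\nu_0G_0$ is a multiple of Lebesgue measure. Hence, if $|f|\le1_{[0,2]}$ and $\int f=0$, the function $w=G_0f$ satisfies

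$$w-P_0w=f-(\nu_0G_0f)s_0=f,\qquad\|w\|\le c_0.$$

Since $P_0$ commutes with translations, a solution with the same bound exists when $[0,2]$ is replaced by any interval of length two.

Let $|x|\le T_n$, and take $n$ so large that $\ell=2Rh\le1$. Put $k=\lfloor x-Rh\rfloor$, so that $W_x\subset[k,k+2]$. The function $1_{W_x}-\ell1_{[0,1)}$ is the sum of $1_{W_x}-\ell1_{[k,k+1)}$ and $|k|$ functions of the form $\pm\ell(1_{[j+1,j+2)}-1_{[j,j+1)})$. Adding the corresponding solutions and a constant, we obtain $w$ with

$$w-P_0w=1_{W_x}-\ell1_{[0,1)},\qquad0\le w\le K:=2c_0(1+\ell|k|).$$

Now $Hw\le Pw\le P_0w+K1_D$, and so

$$1_{W_x}\le w-Hw+K1_D+1_{[0,1)}.$$

Apply $H^j$ and sum over $j\ge0$. The terms in $w$ telescope, which gives

$$G1_{W_x}\le K+K\|G1_D\|+\|G1_{[0,1)}\|.$$

Both norms are finite by the proof of (i), and $|k|\le T_n+2$. Hence $g_n=O(1+hT_n)$. ∎

**Proof of Proposition 4.2.** We first check the assumptions. We have $\int s=1$ and $Hf=(1-s)f$, so $Gf=f/s$. Thus $\pi_s$ is Lebesgue measure, and with $R=1$,

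$$g_n=(1+T_n+h)^3.$$

Bounded intervals are small, because $s$ is bounded away from zero on them.

The path consists of i.i.d. stays, with locations $Y_k\sim\nu$ and finite lengths $\ell_k$, where $\mathrm P(\ell_k>m\mid Y_k)=(1-s(Y_k))^m$. From any starting point, these stays begin after a finite time. Since $\nu$ is equivalent to Lebesgue measure, the chain is Harris recurrent. The substitution $v=s(y)$ gives

$$\mathrm P(\ell_1>n)=\int s(1-s)^n\,dy=\frac23\int_0^1v^{-1/3}(1-v)^n\,dv\sim\frac23\,\Gamma(2/3)\,n^{-2/3}.$$

If a waiting time has tail asymptotic to $cn^{-\beta}$ with $0<\beta<1$, its renewal function is asymptotic to $n^\beta/\{c\,\Gamma(1-\beta)\Gamma(1+\beta)\}$ (Feller 1971, §XIV.3). Now $\mathrm E_\nu S_n$ is the expected number of stays completed by time $n$. So Definition 2.1 holds with $f=s$, $\beta=2/3$ and $L_s$ constant.

Next let $T=T_n=n^\theta$ with $0<\theta<2/9$. We claim that, for some $c>0$,

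$$\mathrm P\Big(\sup_{|x|\le T}|\Phi_n(x)|\ge\frac{c\,T^{3/2}\log n}{N(n)h}\Big)\to1.\tag{B.2}$$

Fix $\delta>0$ with $3\theta+10\delta<2/3$. Put $m=\lfloor\delta T^3\log n\rfloor$ and $q=\lfloor n^{2/3-\delta}\rfloor$. For each integer $j\in[T/2,T-1]$, let $J_j=[j,j+\tfrac12]$. For large $n$,

$$\mathrm P(Y_1\in J_j,\ \ell_1>m)\ge\tfrac12(1+T)^{-3}(1-8T^{-3})^m\ge n^{-3\theta-9\delta}.$$

The probability that some $J_j$ receives no stay longer than $m$ among the first $q$ stays is therefore at most $T\exp(-qn^{-3\theta-9\delta})$, which tends to zero. By (A.2), the first $q$ stays are completed by time $n$ with probability tending to one.

So, with probability tending to one, there are at least $T/3$ points $x_j\in[0,T]$, at mutual distances at least $1/2$, each occupied at least $\delta T^3\log n$ times by time $n$. Their windows are disjoint once $h<1/4$. Given the split chain, the variables $N(n)h\,\Phi_n(x_j)$ are then independent centred normals with variances at least $\delta T^3\log n$. The largest absolute value of $r$ independent standard normals exceeds $\sqrt{\log r}$ with probability tending to one as $r\to\infty$. Since $\log(T/3)\sim\theta\log n$, this proves (B.2).

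(i) A3 is sufficient by Theorem 3.2. For the converse, note that $g_n\sim T^3$. The ratio of the lower bound in (B.2) to the rate in (3.3) is

$$c\,\sqrt{\frac{T^3\log n}{a_nh}}\cdot\frac{a_n}{N(n)}.$$

If A3 fails, (A.1) shows that this ratio tends to infinity in probability along a subsequence. Then (3.3) fails.

(ii) We have $n^{\varepsilon_0}h=n^{-2/5}$ and $n^{\beta-\varepsilon_0}h=n^{1/15}$, so A2(ii) holds. The density $p_s$ is constant, $L$ is Lipschitz on $\mathbb R$, and the errors have all moments. Thus every hypothesis of GLT holds.

The range (3.1) has order $n^{17/30}$, so for large $n$ it contains $[-n^{1/5},n^{1/5}]$. Apply (B.2) with $\theta=1/5$. The numerator there is $c\,n^{3/10}\log n$, while $N(n)h=O_P(n^{1/6})$ by (A.1). Hence the supremum tends to infinity in probability. ∎
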